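\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\begin{document}

\title{A Short Proof of the Greedy Performance Bounds for
Multi-Agent Optimal Coverage Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the placement of $N$ sensing agents among obstacles so that
random events are detected with the highest probability. Sun, Cassandras
and Meng showed that the objective is monotone submodular and concluded
that greedy placement satisfies two lower bounds, given by its total and
elemental curvatures. We give a short, self-contained proof of the whole
result, with the same constants for every $N$. Monotonicity and
submodularity follow from one chain of inequalities. The difficult part is
the total curvature bound of Conforti and Cornu\'ejols, where positions
common to the greedy and optimal solutions have been handled by a family of
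linear programs or by a separate induction. We handle them by subtracting
one number from both the greedy and the optimal value. Both bounds then
follow from the geometric recurrence that gives $1-1/e$.
\end{abstract}

\section{INTRODUCTION}

In an optimal coverage problem, a team of agents must be positioned so as
to detect events in a region where obstacles may block their view. Since
the objective is not concave, local search alone does not tell us how far
a deployment is from the best one. Sun, Cassandras and Meng \cite{SCM}
obtain such information by restricting the agents to finitely many
positions and placing them greedily. Their Theorem 1 states that the
coverage objective $H$ is monotone submodular. Their main conclusion is
that the greedy solution $S_N$ and an optimal solution $S^*$ satisfy
\begin{equation}
H(S_N)\geq\max\{T(c,N),E(\alpha,N)\}\,H(S^*). \label{main}
\end{equation}
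Here $c$ is the \emph{total curvature}, $\alpha$ is the \emph{elemental
curvature}, and both factors, defined in Sec.~III, are at least the
classical $1-1/e$ of \cite{NWF}.

The proof of (\ref{main}) has three parts. Submodularity is an elementary
calculation, familiar for probabilistic set cover functions. The bound
$E$, quoted in \cite{SCM} from Wang et al.\ \cite{WMWP}, follows from a
variant of the recurrence in \cite{NWF}. The bound $T$, quoted from
Conforti and Cornu\'ejols \cite{CC}, contains the difficulty. It would
follow from a similar recurrence if $S_N$ and $S^*$ were disjoint, but
that recurrence can fail when they overlap (see Sec.~IV).

In \cite{CC}, each pattern of overlap gives a linear program, and these
programs are compared in order to find the worst pattern. The same scheme
is followed by Laitila and Moilanen \cite{LM}, Bian et al.\ \cite{BBKT},
and Friedrich et al.\ \cite{FGNQR}. The closest recent proof is that of
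Neagu, Pemmaraju and Adhikari \cite{NPA}, who treat the more general batch
greedy algorithm. They use the geometric recurrence for runs that avoid
$S^*$, and a separate induction on the missing optimal elements for the
other runs \cite[Lemma 5]{NPA}. The short argument of Chen and Kuhnle
\cite{CK} replaces the curvature by a number that is at least $1$, and
refers to \cite{CC} for curvature below $1$.

Our goal is to prove (\ref{main}) without a separate analysis of
overlapping runs. We lower the gain of each greedy step that selects an
optimal position to the smallest gain of the run, and list these gains
last. The resulting sequence satisfies the ordinary recurrence, provided
that the amount removed is also subtracted from the optimal value. Adding
this amount back to both values can only improve their ratio. To our
knowledge this subtraction is new, and it is the contribution of the
paper. The other ingredients are known, and we credit and prove them
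where they are used.

The paper proceeds as follows. Sec.~II describes the coverage problem.
Sec.~III proves submodularity and (\ref{main}), using no outside result.
Sec.~IV follows the proof through a numerical example. The Appendix shows
that the same subtraction gives the lower bounds of \cite{LM} and
\cite{BBKT}.

\section{COVERAGE PROBLEM FORMULATION}

We use the model of \cite{SCM}. The \emph{mission space} is a polygon
$\Omega\subset\mathbb{R}^2$, and the \emph{feasible space}
$F\subseteq\Omega$ is what remains after the interiors of the obstacles
are removed. The \emph{event density} $R\geq0$ is integrable and vanishes
outside $F$. The $N$ agents occupy distinct points of a finite set
$F^D\subset F$, where $1\leq N\leq|F^D|$.

An agent at $s$ detects an event at $x$ with probability $\hat p(x,s)$.
A typical choice is $e^{-\lambda\|x-s\|}$ when $x$ is within range and
visible from $s$, and $0$ otherwise. We only need each $\hat p(\cdot,s)$
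to be measurable with values in $[0,1]$, so the obstacles and the sensing
model at each position are arbitrary. Detections are independent. Agents
at the points of $S\subseteq F^D$ therefore all miss an event at $x$ with
probability
\[
Q_S(x)=\prod_{s\in S}[1-\hat p(x,s)],\qquad Q_\emptyset(x)=1.
\]
The optimal coverage problem is
\begin{equation}
\max_{S\subseteq F^D,\ |S|\leq N}\;
H(S)=\int_\Omega R(x)[1-Q_S(x)]\,dx. \label{problem}
\end{equation}
Note that $H(\emptyset)=0$. From now on we omit the argument $x$ of $R$
and $Q_S$.

\section{SUBMODULARITY AND PERFORMANCE BOUNDS FOR THE COVERAGE PROBLEM}

\subsection{Monotone Submodularity of the Coverage Metric}

Let $Y$ be a finite set and $f:2^Y\to\mathbb{R}$. For $y\notin S$, the
\emph{gain} of $y$ at $S$ is $\Delta(y|S)=f(S\cup\{y\})-f(S)$.

\textbf{Definition 1:} The function $f$ is \emph{monotone submodular} if,
whenever $S\subseteq S'\subseteq Y$, we have $f(S)\leq f(S')$ and
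$\Delta(y|S)\geq\Delta(y|S')$ for all $y\in Y\setminus S'$.

\textbf{Theorem 1} (\cite{SCM})\textbf{:} $H$ is monotone submodular.

\emph{Proof:} Let $S\subseteq S'$ and let $A$ be disjoint from $S'$. Since
$Q$ is multiplicative over disjoint unions, $Q_A\leq1$, and
$0\leq Q_{S'}\leq Q_S$, we have
\begin{equation}
\begin{split}
0&\leq\int_\Omega R(1-Q_A)Q_{S'}\,dx=H(S'\cup A)-H(S')\\
&\leq\int_\Omega R(1-Q_A)Q_{S}\,dx=H(S\cup A)-H(S).
\end{split}\label{chain}
\end{equation}
The first inequality is monotonicity. The second, with $A=\{y\}$, is
submodularity. \hfill$\blacksquare$

\textbf{Remark 1} This is the gain calculation of \cite{SCM}, made for a
set $A$ instead of a point. It involves no new idea, but it removes the
separate proof of monotonicity. It also makes the appendix of \cite{SCM}
unnecessary for $H$: taking $(S,S',A)=(U\cap V,V,U\setminus V)$ gives
$H(U\cup V)+H(U\cap V)\leq H(U)+H(V)$.

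\subsection{Lower Bounds for the Greedy Algorithm}

Let $f$ be any monotone submodular function with $f(\emptyset)=0$, let
$1\leq N\leq|Y|$, and let $f^*=\max_{|S|\leq N}f(S)$. The \emph{greedy
algorithm} starts from $S_0=\emptyset$. For $t=1,\ldots,N$, it chooses
$s_t\notin S_{t-1}$ with the largest gain $g_t=\Delta(s_t|S_{t-1})$,
breaking ties arbitrarily, and sets $S_t=S_{t-1}\cup\{s_t\}$. Thus
$g_t\geq0$ and $f(S_t)=g_1+\cdots+g_t$.

\textbf{Definition 2:} The \emph{total curvature} \cite{CC} and the
\emph{elemental curvature} \cite{WMWP} of $f$ are the least
$c,\alpha\in[0,1]$ such that, for all $S\subseteq Y$,
\begin{align}
\Delta(y|S)&\geq(1-c)f(\{y\}), && y\notin S, \label{total}\\
\Delta(y|S\cup\{z\})&\leq\alpha\,\Delta(y|S), && y,z\notin S,\ y\neq z.
\label{elemental}
\end{align}

These are the usual definitions with denominators cleared, since
$\Delta(y|S)$ is smallest at $S=Y\setminus\{y\}$. Writing
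$K_\alpha=1+\alpha+\cdots+\alpha^{N-1}$, the two bounds are
\begin{align*}
T(c,N)&=\frac1N\sum_{j=0}^{N-1}\Big(1-\frac cN\Big)^j
=\frac1c\Big[1-\Big(1-\frac cN\Big)^N\Big],\\
E(\alpha,N)&=1-\Big(1-\frac1{K_\alpha}\Big)^N.
\end{align*}
The sum also defines $T(0,N)=1$ and shows that $T(c,N)\leq1$. As $c\leq1$
and $K_\alpha\leq N$, both bounds are at least $1-(1-1/N)^N>1-1/e$.

We first record the standard recurrence (cf.\ \cite{NWF,NPA}).

\textbf{Lemma 1:} Let $K>0$ and $0\leq a\leq K$. If real numbers
$W,u_1,\ldots,u_m$ satisfy
\begin{equation}
W\leq a(u_1+\cdots+u_{j-1})+Ku_j,\quad 1\leq j\leq m, \label{rec}
\end{equation}
then $u_1+\cdots+u_m\geq\frac WK\sum_{j=0}^{m-1}(1-\frac aK)^j$.

\emph{Proof:} The partial sums satisfy $U_j\geq W/K+(1-a/K)U_{j-1}$.
Iterate from $U_0=0$. \hfill$\blacksquare$

\textbf{Theorem 2} (\cite{CC,WMWP})\textbf{:} For any $c,\alpha\in[0,1]$
satisfying (\ref{total}) and (\ref{elemental}),
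\[
f(S_N)\geq\max\{T(c,N),E(\alpha,N)\}\,f^*.
\]

\emph{Proof:} By monotonicity there is an optimal set $S^*$ of size $N$.
Fix $t\in\{1,\ldots,N\}$ and add the elements of $S^*\setminus S_{t-1}$ to
$S_{t-1}$ one at a time. By (\ref{elemental}) and the greedy rule, the
$l$th of them gains at most $\alpha^{l-1}g_t\leq g_t$. Hence
\begin{equation}
\begin{split}
&f(S^*\cup S_{t-1})\\
&\qquad\leq f(S_{t-1})+\min\{K_\alpha,|S^*\setminus S_{t-1}|\}\,g_t.
\end{split}\label{upper}
\end{equation}
The left side is at least $f^*$. Lemma 1 with $u_t=g_t$ and
$(W,a,K)=(f^*,1,K_\alpha)$ gives $f(S_N)\geq E(\alpha,N)f^*$.

For the other bound, call step $i$ \emph{shared} if $s_i\in S^*$, and let
$B_t$ be the total gain of the unshared steps before step $t$. Define
\[
\theta=\min_{1\leq i\leq N}g_i,\qquad
\sigma=\sum_{i\ \mathrm{shared}}(g_i-\theta)\geq0.
\]
Add the elements of $S_{t-1}\setminus S^*$ to $S^*$ in greedy order. By
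(\ref{total}) and submodularity, each such $s_i$ gains at least
$(1-c)f(\{s_i\})\geq(1-c)g_i$. Comparing with (\ref{upper}),
\begin{align*}
f^*+(1-c)B_t&\leq f(S_{t-1})+|S^*\setminus S_{t-1}|\,g_t\\
&=B_t+Ng_t+\sum_{i<t,\ i\ \mathrm{shared}}(g_i-g_t).
\end{align*}
The last sum is at most $\sigma$, so for every $t$,
\begin{equation}
f^*-\sigma\leq cB_t+Ng_t. \label{key}
\end{equation}

Let $u_1,\ldots,u_N$ list the unshared gains in order, followed by one
copy of $\theta$ for each shared step. Their sum is $f(S_N)-\sigma$, and
they satisfy (\ref{rec}) with $(W,a,K)=(f^*-\sigma,c,N)$. Indeed, for an
unshared gain $g_t$ the required inequality is (\ref{key}). For a copy of
$\theta$, use (\ref{key}) at a step $t$ with $g_t=\theta$: the preceding
entries include all unshared gains, so their sum is at least $B_t$. Now
Lemma 1, together with $\sigma\geq0$ and $T(c,N)\leq1$, gives
\[
f(S_N)\geq\sigma+T(c,N)(f^*-\sigma)\geq T(c,N)f^*.\quad\blacksquare
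\]

\textbf{Remark 2} The inequality preceding (\ref{key}) is
\cite[Lemma 5.1]{CC}, where it supplies the constraints of the linear
programs. The idea of moving shared steps to the end also comes from the
comparison of those programs \cite[Lemma 5.2]{CC}; see
\cite[Sec.~2]{LM}. In those constraints, the coefficient of $g_t$ drops
after each shared step, and earlier gains carry two different weights.
Subtracting $\sigma$ removes both complications. This is why the proof
needs no linear program, no comparison of overlap patterns, and no
induction other than Lemma 1.

\subsection{Curvatures of the Coverage Metric}

We now take $f=H$ and $Y=F^D$. By (\ref{chain}),
\begin{equation}
\Delta(y|S)=\int_\Omega R\,\hat p(x,y)\,Q_S\,dx. \label{gain}
\end{equation}
Setting $S=F^D\setminus\{y\}$ and $S=\emptyset$ gives the total curvature
\begin{equation}
c=\max_{y}\left[1-
\frac{\int_\Omega R\,\hat p(x,y)\,Q_{F^D\setminus\{y\}}\,dx}
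{\int_\Omega R\,\hat p(x,y)\,dx}\right]. \label{cH}
\end{equation}
Positions with zero denominator impose no condition in (\ref{total}) and
are omitted; if none remains, $c=0$. Adding $z$ to $S$ multiplies the
integrand in (\ref{gain}) by $1-\hat p(x,z)$. Since $R$ vanishes outside
$F$, condition (\ref{elemental}) holds with the constant
\begin{equation}
\bar\alpha=1-\inf_{x\in F,\ z\in F^D}\hat p(x,z). \label{aH}
\end{equation}
Theorems 1 and 2 therefore give the guarantee of \cite{SCM}.

\textbf{Corollary 1:} Every greedy solution of (\ref{problem}) satisfies
(\ref{main}), where $c$ is given by (\ref{cH}) and $\alpha$ is either the
elemental curvature of $H$ or any number in $[\bar\alpha,1]$.

\textbf{Remark 3} In \cite{SCM}, the elemental curvature is equated with
(\ref{aH}), with $x$ ranging over $\Omega$. In general this is only an
upper bound. For example, take two positions, no obstacles, $R=1$, and
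$\hat p(x,s)=e^{-\lambda\|x-s\|}$ throughout $\Omega$, with $\lambda>0$.
Then $\Delta(y|\{z\})/\Delta(y|\emptyset)$ is an average, with positive
weights, of the nonconstant continuous function $1-\hat p(\cdot,z)$, so it
is strictly below $\bar\alpha$. The guarantee is unaffected, because
Corollary 1 covers both values. Welikala and Cassandras \cite{WC} likewise
work with an upper bound on this curvature.

\section{NUMERICAL EXAMPLE}

Let $N=3$ and $F^D=\{w,y,z_1,z_2\}$. Suppose that each agent detects
precisely the events in a fixed region, and that the four regions have
event masses $20,8,7,7$, respectively. The region of $y$ meets each of the
regions of $z_1$ and $z_2$ in mass $2$, and there are no other
intersections. By (\ref{cH}), $c=1/2$.

The optimal set is $\{w,z_1,z_2\}$, with $f^*=34$. The greedy algorithm
selects $w,y,z_1$, with gains $20,8,5$. The uncorrected recurrence
$f^*\leq cf(S_{t-1})+Ng_t$ fails at $t=3$, where its right side is $29$.
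In the proof of Theorem 2, steps 1 and 3 are shared, $\theta=5$,
$\sigma=15$, and $(u_1,u_2,u_3)=(8,5,5)$. The three inequalities
(\ref{rec}) become $19\leq24$, $19\leq19$ and $19\leq21.5$. Since
$T(\frac12,3)=\frac{91}{108}$, the last line of the proof reads
\[
33\geq15+\tfrac{91}{108}\cdot19\geq\tfrac{91}{108}\cdot34.
\]

\section{CONCLUSION AND FUTURE WORK}

We have proved the submodularity theorem of \cite{SCM} and both of the
resulting greedy bounds directly from the definitions. The simplification
lies in the total curvature bound, where one subtraction reduces every
greedy run to the geometric recurrence. A natural next question is whether
it also simplifies the analysis of batch selection in \cite{NPA}, which
would apply when several agents are deployed at once.

\appendices
\section{Two Further Bounds}

Neither bound below is needed for (\ref{main}). We keep the notation of
the proof of Theorem 2.

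\textbf{The overlap bound of \cite{LM}.} Suppose that $c>0$ and that $r$
steps are shared. Put $q=1-c/N$ and $W=f^*-\sigma$, and let $B$ be the sum
of all unshared gains. Lemma 1 for the first $N-r$ entries gives
$W-cB\leq q^{N-r}W$, and (\ref{key}) at a step of smallest gain gives
$W-cB\leq N\theta$. Hence
\begin{align*}
W-c(B+r\theta)&\leq(1-cr/N)(W-cB)\\
&\leq(1-cr/N)\,q^{N-r}W.
\end{align*}
As $B+r\theta=f(S_N)-\sigma$, we obtain
$f(S_N)\geq\sigma+G\,(f^*-\sigma)$, where
\[
G=\frac1c\Big[1-\Big(1-\frac{cr}N\Big)\Big(1-\frac cN\Big)^{N-r}\Big].
\]
The inequality $\prod_i(1-x_i)\geq1-\sum_ix_i$ for $x_i\in[0,1]$ shows
that $G\leq1$. Therefore $f(S_N)\geq Gf^*$.

\textbf{The non-submodular bound of \cite{BBKT}.} Let $f$ be monotone with
$f(\emptyset)=0$. Suppose that $\gamma\in(0,1]$ and $c\in[0,1]$ satisfy
\begin{gather*}
\gamma\,[f(S\cup A)-f(S)]\leq\sum_{y\in A}\Delta(y|S),\\
\Delta(y|S')\geq(1-c)\Delta(y|S),
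\end{gather*}
the first for all disjoint $S,A$, and the second for all $S\subseteq S'$
and $y\notin S'$. The second condition shows that an unshared $s_i$ still
gains at least $(1-c)g_i$ at $S^*\cup S_{i-1}$. Combining this with the
first condition and the greedy rule,
\begin{align*}
f^*+(1-c)B_t&\leq f(S_{t-1})+|S^*\setminus S_{t-1}|\,g_t/\gamma\\
&\leq B_t+Ng_t/\gamma+\sigma,
\end{align*}
because $g_t/\gamma\geq\theta$. The same list $u_1,\ldots,u_N$ thus
satisfies (\ref{rec}) with $(W,a,K)=(f^*-\sigma,c,N/\gamma)$. The factor
given by Lemma 1 is $\gamma T(c\gamma,N)\leq1$, so adding $\sigma$ back
yields $f(S_N)\geq\gamma T(c\gamma,N)f^*$. For $c>0$ this factor equals
$\frac1c[1-(1-c\gamma/N)^N]$.

\end{document}
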